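# Separation Results for the Temporal Restricted Boltzmann Machine and the Recurrent Temporal Restricted Boltzmann Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

The Temporal Restricted Boltzmann Machine (TRBM) stores the past in a random binary state, and the Recurrent Temporal Restricted Boltzmann Machine (RTRBM) stores it in a deterministic real state. Odense and Edwards (2016) proved universal approximation theorems for both and considered it likely that the two have the same representational power. We show that this fails for almost all weights. For almost every TRBM with $m$ hidden nodes, RTRBMs with fewer than $2^m-1$ hidden nodes have a Kullback-Leibler divergence per time step that is bounded away from zero, whatever their weights. The same bound holds for the number of real state variables of any recurrent network built from the standard operations, and in that generality it is sharp. It follows from an exact formula for the state dimension needed by a hidden Markov process with positive invertible transition matrices. An explicit TRBM shows that an exponential gap remains at total variation error close to one. Finally, TRBMs of fixed size approximate exactly the hidden Markov processes, and almost no RTRBM defines such a process.

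**Keywords:** TRBM, RTRBM, hidden Markov models, representational power, lower bounds

## 1. Introduction

A generative model of sequences must carry information from one time step to the next, and it can do so in a random state or a deterministic one. The TRBM (Sutskever and Hinton, 2007) takes the first course, which makes inference difficult. The RTRBM (Sutskever et al., 2008) passes on the expected values of its hidden nodes instead. Its state is then a function of the observed data, as in an ordinary recurrent network, and inference is easy. Odense and Edwards (2016) proved that TRBMs approximate all Markov chains and that RTRBMs approximate all time-homogeneous processes with finite time dependence. They regarded the two models as probably equivalent, and attributed the better performance of the RTRBM to its learning algorithm.

Related work bounds the cost of a deterministic state under additional restrictions. Svete and Cotterell (2023) give lower bounds for recurrent networks that simulate probabilistic automata, using a particular form of the update or of the output layer. Lin et al. (2021) separate autoregressive models from latent-variable models under complexity assumptions. Arnon et al. (2026) remove $m$ bits of private state from a sampler at a cost of about $2^m$, and show that this cost is necessary for simulations based on sampling. Feng and Meng (2026) count the bits of state needed for a hidden Markov source. Counting bits does not limit a network with real states, since one real number can record the whole past. For the static RBM, the exponential lower bound of Martens et al. (2013) requires a bound on the weights.

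We ask what the passage from the TRBM to the RTRBM costs when weights and precision are unrestricted. Section 2 identifies the processes that TRBMs approximate. Section 3 contains the main results, Theorems 2 and 3. They show that for almost every TRBM, no standard recurrent network can match it with a state of smaller dimension than the full posterior distribution over its $2^m$ hidden configurations. Section 4 treats the opposite direction.

### 1.1 The Restricted Boltzmann Machine

Let $V=\{0,1\}^n$. We call elements of $V$ frames, and finite sequences of frames words. An RBM with $k$ hidden nodes gives $(v,h)\in V\times\{0,1\}^k$ a probability proportional to $\exp(v^\top Wh+c^\top v+b^\top h)$. Its visible distribution is proportional to

$$e^{c^\top v}\prod_{j=1}^k\left(1+e^{b_j+(W^\top v)_j}\right).\tag{1}$$

Given one layer, the nodes of the other are independent. A node is on with probability $\sigma(y)=1/(1+e^{-y})$, where its *input* $y$ is its bias plus the weighted sum of its neighbours.

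### 1.2 Approximation

A process is a consistent family of distributions on $V^T$, $T\ge1$. For processes $R$ and $Q$ put

$$KL_T(R\|Q)=\sum_{w\in V^T}R(w)\ln\frac{R(w)}{Q(w)},\qquad TV_T(R,Q)=\max_{B\subseteq V^T}|R(B)-Q(B)|.$$

A class of machines *approximates* $R$ if, for every $T$, the infimum of $KL_T(R\|Q)$ over the class is zero. Our classes have a fixed number of nodes, while the weights may depend on $T$ and on the accuracy. The constructions of Odense and Edwards have this property. They stress its importance, since a static RBM is already universal if its size may grow with $T$. "Almost every" refers to Lebesgue measure on the weights and biases.

## 2. Approximation Results for the TRBM

A TRBM with $m$ hidden nodes is defined by

$$P(v^{(t)},h^{(t)}\mid h^{(t-1)})=\frac{\exp\left(v^{(t)\top}Wh^{(t)}+c^\top v^{(t)}+b^\top h^{(t)}+h^{(t)\top}W'h^{(t-1)}\right)}{Z(h^{(t-1)})},$$

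where $h^{(t)}\in\{0,1\}^m$. At time $0$ a vector $b_{init}$ takes the place of $W'h^{(t-1)}$. We also write $P$ for the process of visible frames.

A *hidden Markov process* with $S$ states is a process of the form

$$R(v^{(0)},\dots,v^{(T-1)})=\alpha_{v^{(0)}}M_{v^{(1)}}\cdots M_{v^{(T-1)}}\mathbf 1 .$$

Here the $\alpha_v$ are nonnegative row vectors with $\sum_v\alpha_v\mathbf 1=1$, and the $M_v$ are nonnegative $S\times S$ matrices with $\sum_vM_v\mathbf 1=\mathbf 1$. For a word $w$ we write $M_w$ for the product of its matrices. A TRBM is a hidden Markov process with $S=2^m$ and $M_v(h,h')=P(v,h'\mid h)$.

**Theorem 1:** *A process $R$ is approximated by the TRBMs of some fixed size if and only if it is a hidden Markov process. In that case, for each $\epsilon>0$, one TRBM $P$ of that size satisfies $KL_T(R\|P)\le\epsilon T$ for all $T$.*

**Proof:** Suppose that TRBMs with $m$ hidden nodes approximate $R$. By Pinsker's inequality, some sequence of them converges to $R$ on every word. The data $(\alpha_v,M_v)$ range over a compact set, and the limit of a convergent subsequence represents $R$.

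For the converse we adapt the control nodes of Odense and Edwards. Each of our control nodes records a state, a frame, and some coins tossed one step earlier.

*Step 1:* We rewrite $R$ as an automaton with a deterministic first transition. Its states are a start state $*$, the frames $a$ with $\alpha_a\ne0$, and the numbers $1,\dots,S$. It moves as follows.

- From $*$ it emits $a$ and moves to state $a$ with probability $\alpha_a\mathbf 1$.
- From $a$ it emits $a'$ and moves to $j$ with probability $(\alpha_aM_{a'})_j/\alpha_a\mathbf 1$.
- From $i$ it emits $a$ and moves to $j$ with probability $M_a(i,j)$.

Let $p_s(a)$ be the probability of emitting $a$ from state $s$. Any finite distribution can be sampled with finitely many independent biased coins. So there are a vector $r$ of independent coins, with biases in $(0,1)$, and a function $\phi$ such that $\phi(s,r,a)$ has the law of the next state given $s$ and $a$. We take $\phi(*,r,a)=a$.

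*Step 2:* Set $c=0$. For each coin include a hidden node with the corresponding bias and no incoming weights. For each triple $(s,r,a)$ with $p_s(a)>0$ include a control node whose input at time $t\geq1$ is

$$\ln p_s(a)+\beta\left(\tfrac12-|v^{(t)}-a|-\left[\,|r^{(t-1)}-r|+1-\chi_s(h^{(t-1)})\right]\right).$$

Here $|\cdot|$ is the $\ell_1$ norm, $r^{(t-1)}$ is the previous value of the coin nodes, and $\chi_s$ is the sum of the control nodes whose triple is sent to $s$ by $\phi$. On binary vectors this input is affine in $v^{(t)}$ and $h^{(t-1)}$, so it defines a TRBM. Choose $b_{init}$ so that at time $0$ the square bracket is $0$ for $(s,r)=(*,0)$ and $1$ otherwise.

*Step 3:* Suppose that exactly one control node was on at time $t-1$. Let $s$ be its image under $\phi$, and let $r=r^{(t-1)}$. At time $0$ let $(s,r)=(*,0)$.

When $v^{(t)}=a$, the node $(s,r,a)$, if present, has input $\ln p_s(a)+\beta/2$. Every other control node has input at most $-\beta/2$. Thus the configuration in which $v^{(t)}=a$ and only $(s,r,a)$ is on has weight $e^{\beta/2}p_s(a)$. Every configuration of the visible and control nodes that is not of this form has weight at most $1$.

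The coin nodes are independent of these nodes. Hence each move of the automaton is made with at least $(1+Ce^{-\beta/2})^{-1}$ times its correct probability, where $C$ is the number of configurations. Summing over paths gives $P(w)\ge(1+Ce^{-\beta/2})^{-T}R(w)$ for $w\in V^T$. Therefore $KL_T(R\|P)\le Ce^{-\beta/2}T$. ■

Time-homogeneous processes with finite time dependence are hidden Markov processes. So the basic TRBM approximates them without long-term connections, as Odense and Edwards suggested.

## 3. Lower Bounds for the Recurrent Temporal Restricted Boltzmann Machine

An RTRBM with $k$ hidden nodes has the same parameters as a TRBM. It draws $v^{(t)}$ from the RBM (1) with hidden bias $b+x^{(t)}$, where

$$x^{(0)}=b_{init},\qquad h^{(t)}=\sigma(W^\top v^{(t)}+b+x^{(t)}),\qquad x^{(t+1)}=W'h^{(t)}.\tag{2}$$

Our main lower bound uses very little of this form, so we prove it for a larger class.

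### 3.1 Tame Recurrent Machines

Fix an o-minimal expansion of the real field (van den Dries, 1998), and call its sets and maps *definable*. The main example consists of the sets described by first-order formulas in $+$, $\times$, $<$, $\exp$ and real constants (Wilkie, 1996). Every finite composition of arithmetic operations, roots, logarithms, comparisons, and logistic, tanh, ReLU or softmax nodes is definable in it.

A *tame machine* consists of a definable state space $X$, a definable update $F_\theta(x,v)\in X$, and definable output probabilities $q_\theta(v\mid x)$. Definability is required jointly in the state $x$ and the weights $\theta\in\mathbb R^N$. Each choice of weights and initial state gives a process

$$Q^{\theta,x}(v^{(0)},\dots,v^{(T-1)})=\prod_{t<T}q_\theta(v^{(t)}\mid x^{(t)}),\qquad x^{(0)}=x,\quad x^{(t+1)}=F_\theta(x^{(t)},v^{(t)}).$$

The *state dimension* of the machine is $\dim X$.

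By (2), the RTRBMs with $k$ hidden nodes form a tame machine of state dimension $k$. LSTMs, GRUs and the RNN-RBM (Boulanger-Lewandowski et al., 2012) are also tame. The update and output networks may have any finite size, and a finite window of past frames adds nothing to the dimension. Some tameness assumption is needed, because an arbitrary output function could read the whole past from the digits of one number.

We use three known facts. For the first two see van den Dries (1998). For the third see Lion and Speissegger (2004) and van den Dries (2005).

**(F1)** For every $r\ge1$, a definable set of dimension $k$ is a finite union of $C^r$ cells. Each cell is locally closed. Some coordinate projection maps it bijectively onto an open subset of $\mathbb R^{k'}$, with $k'\le k$, and the inverse of this projection is $C^r$.

**(F2)** Taking the closure of a definable set, or its image under a definable map, preserves definability and does not increase dimension.

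**(F3)** Let $(Y_\theta)$ be a definable family of nonempty compact subsets of a cube, each of dimension at most $k$. Every Hausdorff limit of a sequence of these sets is definable and has dimension at most $k$.

### 3.2 The State Dimension of a Hidden Markov Process

Call a hidden Markov process $R$ *regular* if every $M_v$ is invertible and has positive entries. We attach a dimension to its set of predictions.

Let $U_t$ be the span of the vectors $M_w\mathbf 1$ with $w\in V^t$. These spaces increase with $t$, since $\sum_vM_{wv}\mathbf 1=M_w\mathbf 1$. Choose $L$ so that $U_L$ equals their union $U$. Then $M_vU=U$ for all $v$. Define a linear map on row vectors by

$$\Psi(\pi)=(\pi M_w\mathbf 1)_{w\in V^L},$$

and let $E$ be its image. Its kernel is the annihilator of $U$. So each $M_v$ induces an invertible linear map $A_v$ of $E$, with $\Psi(\pi M_v)=\Psi(\pi)A_v$.

Let $K\subset E$ be the image of the probability simplex, and let $\Sigma(z)$ be the sum of the coordinates of $z$. For $z\in K$ and a word $u$ put

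$$R^z(u)=\Sigma(zA_u),\qquad f_u(z)=\frac{zA_u}{\Sigma(zA_u)}.$$

If $z=\Psi(\pi)$, then $R^z(u)=\pi M_u\mathbf 1>0$. Thus $R^z$ is a process whose distribution on $V^L$ is $z$, and conditioning it on the prefix $u$ gives $R^{f_u(z)}$.

A positive matrix maps the simplex to a set of finite diameter in Hilbert's projective metric, and contracts that metric (Birkhoff, 1957). Hence there are $C$ and $\rho<1$ with

$$\operatorname{diam}f_u(K)\le C\rho^{t}\qquad\text{for all }u\in V^t.\tag{3}$$

The predictions that follow long pasts, which were studied by Blackwell (1957), form the set

$$\Lambda=\bigcap_{t\ge0}\ \bigcup_{u\in V^t}f_u(K).$$

The intersection is nested, so $\Lambda$ is nonempty and compact. Also $f_u(\Lambda)\subseteq\Lambda$.

Let $d(R)$ be the largest number of coordinates that satisfy no nonzero polynomial equation on $\Lambda$. Equivalently, $d(R)$ is the dimension of the smallest real algebraic set containing $\Lambda$.

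The set $\Lambda$ may be a very thin Cantor set, so comparing its dimension with that of the state space proves little. The following lemma shows that definable sets cover it no better than algebraic sets do. For related results on self-affine sets see Feng and Käenmäki (2018).

**Lemma 1:** *If $R$ is regular, every definable set containing $\Lambda$ has dimension at least $d(R)$.*

**Proof:** Let $\mathcal P_\ell$ be the space of homogeneous polynomials of degree $\ell\ge1$ on $E$, and let $\mathcal I_\ell$ consist of those vanishing on $\Lambda$. We show that a polynomial which vanishes to a high enough order at one point of $\Lambda$ lies in $\mathcal I_\ell$, and then count dimensions.

*Step 1:* For $p\in\mathcal P_\ell$ and $z\in K$ we have

$$p(zA_u)=R^z(u)^\ell\,p(f_u(z)).\tag{4}$$

So the substitution $p\mapsto p(\,\cdot\,A_u)$ maps $\mathcal I_\ell$ into itself. It is injective, so it maps $\mathcal I_\ell$ onto itself and acts invertibly on $\mathcal P_\ell/\mathcal I_\ell$.

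Give $\mathcal P_\ell$ the supremum norm on the unit ball of $E$, and let $B=\max_v\|A_v^{-1}\|$. For $u\in V^t$ the inverse substitution has norm at most $B^{\ell t}$, on $\mathcal P_\ell$ and hence on the quotient. The quotient norm is equivalent to the norm $\sup_\Lambda|p|$. Since $R^z(u)\le1$, equation (4) gives

$$\sup_\Lambda|p|\le C_\ell B^{\ell t}\sup_{f_u(\Lambda)}|p|\qquad(p\in\mathcal P_\ell,\ u\in V^t),\tag{5}$$

where $C_\ell$ does not depend on $p$, $t$ or $u$.

*Step 2:* Let $Y\supseteq\Lambda$ be definable of dimension $k$. We may assume $Y\subseteq E$. Fix a positive integer $a$ with $B\rho^a<1$. Given $\ell$, put $r=a\ell$ and split $Y$ into $C^r$ cells by (F1).

Each cell is a countable union of compact sets. By Baire's theorem, one cell contains a neighbourhood in $\Lambda$ of some point $\xi\in\Lambda$. Let $\psi$ be the parametrization of this cell given by (F1).

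Suppose that all derivatives of $p\circ\psi$ of order less than $r$ vanish at $\psi^{-1}(\xi)$. This imposes at most $r^k$ linear conditions on $p\in\mathcal P_\ell$. Since $\psi^{-1}$ is a coordinate projection, Taylor's theorem gives $|p(z)|=O(\|z-\xi\|^r)$ for $z\in\Lambda$ near $\xi$.

For each $t$ choose $u\in V^t$ with $\xi\in f_u(K)$. By (3), the set $f_u(\Lambda)\subseteq\Lambda$ lies within $C\rho^t$ of $\xi$. Now (5) gives

$$\sup_\Lambda|p|=O\left((B\rho^a)^{\ell t}\right)\qquad(t\to\infty),$$

so $p\in\mathcal I_\ell$. It follows that $\dim\mathcal P_\ell/\mathcal I_\ell\le(a\ell)^k$.

*Step 3:* Take $d=d(R)$ coordinates that are algebraically independent on $\Lambda$. Their monomials of degree at most $\ell$ can be made homogeneous with powers of $\Sigma$, which equals $1$ on $\Lambda$. They are then linearly independent modulo $\mathcal I_\ell$. Thus $\binom{\ell+d}{d}\le(a\ell)^k$ for all $\ell$. As $a$ does not depend on $\ell$, this forces $d\le k$. ■

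**Theorem 2:** *Let $R$ be a regular hidden Markov process.*

*(a) For every tame machine of state dimension less than $d(R)$ there are $\epsilon>0$ and $T_0$ such that $KL_T(R\|Q^{\theta,x})\ge\epsilon T$ for all $T\ge T_0$, all weights $\theta$ and all initial states $x$.*

*(b) Some tame machine of state dimension $d(R)$ generates a process $Q$ with $\sup_TKL_T(R\|Q)<\infty$.*

**Proof:** In (a) the weights may diverge as the accuracy improves, so there need not be a limiting machine. We take a limit of the machines' sets of predictions instead.

*Step 1:* Let $k=\dim X<d(R)$. We claim that there are $T_1$ and $\epsilon_1>0$ such that

$$KL_{T_1}(R^z\|Q^{\theta,x})\ge\epsilon_1\qquad\text{for all }z\in K,\ \theta,\ x.\tag{6}$$

Otherwise, for each $i$ there are $z_i\in K$ and $Q_i=Q^{\theta_i,x_i}$ with $KL_i(R^{z_i}\|Q_i)<1/i$. Pass to a subsequence with $z_i\to z\in K$. By Pinsker's inequality, $Q_i(w)\to R^z(w)$ for every word $w$.

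Let $Y_\theta$ be the closure of the set of vectors $(Q^{\theta,x}(w))_{w\in V^L}$, $x\in X$. These sets form a definable family of compact subsets of a cube, and by (F2) each has dimension at most $k$. Along a further subsequence, $Y_{\theta_i}$ converges in the Hausdorff metric to a compact set $Y$. By (F3), $Y$ is definable and $\dim Y\le k$.

Fix a word $u$. For large $i$ we have $Q_i(u)>0$, and conditioning $Q_i$ on $u$ only changes its initial state. Hence

$$\left(Q_i(uw)/Q_i(u)\right)_{w\in V^L}\in Y_{\theta_i}.$$

These vectors converge to $f_u(z)$, so $f_u(z)\in Y$. By (3), every point of $\Lambda$ is a limit of points $f_u(z)$. Thus $\Lambda\subseteq Y$, contrary to Lemma 1. This proves (6).

*Step 2:* Conditioned on a nonempty prefix of positive probability, $R$ has the form $R^z$ with $z\in K$. Split the times $1,\dots,T-1$ into blocks of length $T_1$. The chain rule and (6) give

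$$KL_T(R\|Q^{\theta,x})\ge\epsilon_1\lfloor(T-1)/T_1\rfloor .$$

This proves (a) with $\epsilon=\epsilon_1/(2T_1)$ and $T_0=2T_1$.

*Step 3:* For (b), let $X$ be the set of common zeros in $K$ of all the spaces $\mathcal I_\ell$. It is semialgebraic, by Hilbert's basis theorem. Any $d(R)+1$ coordinates satisfy a nonzero polynomial equation on $X$, so $\dim X\le d(R)$. Lemma 1 gives equality. By (4), $f_v(X)\subseteq X$.

Take $F(z,v)=f_v(z)$ and $q(v\mid z)=R^z(v)$. Start at any point of $f_v(\Lambda)$, for some frame $v$. Such a point is $\Psi(\pi)$ for a strictly positive probability vector $\pi$, so the machine generates $Q(w)=\pi M_w\mathbf 1$. For some constant $C'$ we have $\alpha_a\le C'\pi M_a$ entrywise for all frames $a$. Hence $R\le C'Q$ on all words, and $KL_T(R\|Q)\le\ln C'$. ■

### 3.3 The Lower Bound for Almost Every TRBM

It remains to compute $d(P)$ for a TRBM. Its matrices have $4^m$ entries but depend on only $O(m^2+mn)$ parameters, so a statement about generic hidden Markov processes would not suffice.

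Put $S=2^m$. Let $M$ be the matrix of the zero frame, and let $D_j$ be the diagonal matrix with $D_j(h,h)=h_j$. Consider the parameters

$$W'=I,\quad b=0,\quad c=0,\quad W_{1j}=\ln(j\text{th prime}),\quad W_{ij}=0\ \text{ for } i>1.\tag{7}$$

**Lemma 2:** *For the parameters (7), $M$ is invertible, and the matrices $I$, $D_j$, $M^{-1}D_jM$ and $MD_jM^{-1}$, $1\le j\le m$, generate the Lie algebra of all real $S\times S$ matrices.*

The proof is in Appendix B. The use of Lie algebras to bound the dimension of a filter goes back to Brockett and Clark (1980), in continuous time.

**Theorem 3:** *Let $n,m\ge1$. Almost every TRBM $P$ with $n$ visible and $m$ hidden nodes is regular and has $d(P)=2^m-1$. This includes the TRBM (7) with any initial bias. For each such $P$ there are $\epsilon>0$ and $T_0$ such that*

$$KL_T(P\|Q)\ge\epsilon T\qquad(T\ge T_0)$$

*for every RTRBM $Q$ with fewer than $2^m-1$ hidden nodes. The same holds for every tame machine of state dimension less than $2^m-1$, with constants that do not depend on its weights. For tame machines the number $2^m-1$ cannot be increased.*

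**Proof:** By Theorem 2 we need only show that $P$ is regular and $d(P)=S-1$.

*Step 1:* By Lemma 2, some $S^2$ iterated brackets of the listed matrices are linearly independent at the point (7). Their determinant, multiplied by a sufficiently large power of $\det M$, is an analytic function of the TRBM parameters. It is not identically zero, so its zeros form a null set. The same is true of $\det M$.

Thus the conclusion of Lemma 2 holds almost everywhere. Almost everywhere, and at (7), the numbers $W_{11},\dots,W_{1m}$ are also linearly independent over $\mathbb Q$. Assume both properties. Since

$$M_v=M\exp\Big(c^\top v\,I+\sum_j(W^\top v)_jD_j\Big),\tag{8}$$

the process $P$ is regular.

*Step 2:* Let $\mathcal J$ be a space of homogeneous polynomials of a fixed degree on $\mathbb R^S$ that is preserved by every substitution $\pi\mapsto\pi M_v$. The invertible matrices preserving $\mathcal J$ form a closed group $G$. It contains $M$ and the nonzero scalars. By (8) it also contains $H=\exp(\sum_jW_{1j}D_j)$.

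For a monomial $\prod_h\pi_h^{a_h}$ put $\kappa_j=\sum_ha_hh_j$. The monomial is an eigenvector of $H$ with eigenvalue $\exp(\sum_jW_{1j}\kappa_j)$, and of $\exp(tD_j)$ with eigenvalue $e^{t\kappa_j}$. By rational independence, the first eigenvalue determines every $\kappa_j$. So $\exp(tD_j)$ acts as a scalar on each eigenspace of $H$.

The space $\mathcal J$ is the sum of its intersections with these eigenspaces. Hence $\exp(tD_j)\in G$ for all real $t$. The Lie algebra of $G$ therefore contains $I$, the $D_j$, and their conjugates by $M^{\pm1}$. By Step 1 it contains every matrix. So $G$ contains all matrices of positive determinant. Since $S\ge2$, these act transitively on nonzero vectors.

*Step 3:* Apply Step 2 to the linear forms $\pi\mapsto\pi y$ with $y\in U$. Since $U\neq0$, we get $U=\mathbb R^S$. Thus $\Psi$ identifies $E$ with $\mathbb R^S$ and $A_v$ with $M_v$.

Next apply Step 2 to $\mathcal I_\ell$. Its members have a common zero other than the origin, so by transitivity they vanish everywhere. Hence no proper algebraic subset of the hyperplane $\Sigma=1$ in $E$ contains $\Lambda$, and $d(P)=S-1$. ■

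The example (7) needs only one visible node, and each of its hidden nodes has a temporal connection only to itself.

### 3.4 A Lower Bound at Large Error

The constant $\epsilon$ in Theorem 3 comes from a compactness argument and may be very small. We now give a TRBM that small RTRBMs cannot imitate even roughly. It emits noise and occasionally shows a secret frame. This is the needle process of streaming complexity (Andoni et al., 2008).

**Theorem 4:** *Let $0<\delta<1/7$ and $16n^2/\delta^4\le T\le\delta2^{n/2}$. There is a TRBM $P$ with $2n+2$ hidden nodes, and parameters at most $9n^2$ in absolute value, such that*

$$TV_T(P,Q)\ge1-7\delta$$

*for every RTRBM $Q$ with $k\le\delta^4T/(16n^2)$ hidden nodes. The bound holds more generally whenever each conditional distribution $Q(\,\cdot\mid v^{(0)},\dots,v^{(t-1)})$ is an RBM with $k$ hidden nodes, whose parameters may be arbitrary functions of the past.*

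**Proof:** Put $\eta=1/(\delta T)$ and define a process $R$ as follows. Draw a secret $s$ uniformly from $V$. Independently at each time $t\ge1$, show $s$ with probability $\eta$. At all other times, including time $0$, show a fresh uniform frame. We realize $R$ by a TRBM and then find an event that separates $R$ from $Q$. We may assume $k\ge1$.

*Step 1:* Set $c=0$ and $\beta=3n^2$. Use hidden nodes $g,s_1,\dots,s_n,o_0,\dots,o_n$ with the inputs

$$\begin{aligned}
g&:\ \ln\big(\eta/(1-\eta)\big), & o_0&:\ \beta(2g^{(t-1)}-1)-n\textstyle\sum_iv_i^{(t)},\\
s_i&:\ \beta(2s_i^{(t-1)}-1), & o_i&:\ \beta(2g^{(t-1)}+2s_i^{(t-1)}-3)+2nv_i^{(t)}.
\end{aligned}$$

At time $0$ give each $s_i$ input $0$, and treat the previous hidden values as $0$ in the other inputs.

The intended behaviour is that the $s_i$ keep their initial uniform values, that $o_0^{(t)}=g^{(t-1)}$, and that $o_i^{(t)}=g^{(t-1)}s_i^{(t-1)}$. Whatever the frame, each of these $2n+1$ nodes deviates with probability at most $e^{-n}$.

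Given the hidden nodes, $v_i$ has input $2no_i-no_0$. If no node deviates, this is $0$ when $g^{(t-1)}=0$ and $n(2s_i-1)$ when $g^{(t-1)}=1$. Coupling the two processes one step at a time gives

$$TV_T(P,R)\le T(3n+1)e^{-n}\le\delta .$$

The last inequality uses $T\le\delta2^{n/2}$ and $n\ge4$, which follows from the hypotheses.

*Step 2:* Let $\mathcal A$ be the family of sets of at most $\delta2^n$ frames that have the form $\{a:q(a)>\lambda\}$, for some RBM $q$ with $k$ hidden nodes and some $\lambda$.

For a fixed frame, expression (1) minus a threshold is a polynomial in the exponentials of the parameters and the threshold. It has $\nu=(n+1)(k+1)$ variables and degree at most $\nu$. Any $N\ge\nu$ real polynomials of degree at most $D$ in $\nu$ variables have at most $(8eDN/\nu)^\nu$ sign patterns (Warren, 1968; Goldberg and Jerrum, 1995). Here $N=2^n\ge\nu$, so

$$\ln|\mathcal A|\le\nu\ln(8e2^n)\le16n^2k\le\delta^4T .$$

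*Step 3:* Let $A_t$ be the set of frames to which $Q$, given the past, assigns probability greater than $\delta/T^2$ at time $t$. Then $|A_t|\le T^2/\delta\le\delta2^n$, so $A_t\in\mathcal A$. Let $B$ be the event that, for some $t<T$, the frame $v^{(t)}$ repeats an earlier frame and lies outside $A_t$. A union bound gives $Q(B)\le\delta$.

Under $R$, let $\tau_1<\tau_2$ be the first two times at which the secret is selected. We have $\Pr(\tau_1\le\delta^2T)\le\delta$. Since $\mathbb E\tau_2=2\delta T$, we also have $\Pr(\tau_2\ge T)\le2\delta$. So with probability at least $1-3\delta$, the time $t=\tau_2$ satisfies $\delta^2T<t-1$ and $t<T$.

Condition on such a value of $\tau_2$. The earlier frames are independent and uniform. The time $\tau_1$ is uniform on $\{1,\dots,t-1\}$ and independent of them. Since $v^{(t)}=v^{(\tau_1)}$, the maximal form of Hoeffding's inequality gives

$$\Pr(v^{(t)}\in A_t\mid\tau_2=t)\le\mathbb E\max_{A\in\mathcal A}\frac1{t-1}\sum_{i=1}^{t-1}\mathbf 1[v^{(i)}\in A]\le\delta+\sqrt{\frac{\ln|\mathcal A|}{2(t-1)}}\le2\delta .$$

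Thus $R(B)\ge1-5\delta$, and Step 1 gives $P(B)-Q(B)\ge1-7\delta$. ■

For fixed $\delta$ the required size is linear in the horizon, up to the factor $n^2$. At the largest allowed horizon, a TRBM with $m=2n+2$ hidden nodes requires $\Omega(2^{m/4}/m^2)$ hidden nodes in an RTRBM.

## 4. Lower Bounds for the TRBM

In the other direction no finite number of nodes suffices.

**Theorem 5:** *Let $n,k\ge1$. Almost every RTRBM with $n$ visible and $k$ hidden nodes is not approximated by the TRBMs of any fixed size.*

**Proof:** Let $a_t$ be the probability that the first $t$ frames are zero, and let $H_N=\det(a_{i+j})_{0\le i,j\le N}$. For a hidden Markov process, $a_{i+j}=(\alpha_0M_0^{i-1})(M_0^j\mathbf 1)$ when $i\ge1$. Hence $H_N=0$ for $N>S$. For an RTRBM, $H_N$ is analytic in the parameters. By Theorem 1, it is enough to show that no $H_N$ vanishes identically.

Set $W_{11}=1$, $W'_{11}=\beta$ and $b_1=-\beta/2$. Set all other parameters to zero, except the initial bias of the first hidden node. Along the zero word, the total bias $y_t$ of that node satisfies $y_{t+1}=\beta(\sigma(y_t)-\tfrac12)$, and

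$$a_{t+1}=a_t\,q(y_t),\qquad q(y)=2^{1-n}\frac{1+e^y}{2+e^y+e^{y+1}} .$$

For large $\beta$ we can solve the recursion backwards from $y_N=1$, and choose the initial bias accordingly. As $\beta\to\infty$, we then have $y_t\to0$ for every $t<N$.

Put $\Delta_t=a_t-q(0)a_{t-1}$. Then $\Delta_t\to0$ for $1\le t\le N$, while

$$\Delta_{N+1}\to\Delta:=q(0)^N(q(1)-q(0))\ne0.$$

Row operations replace the entries in rows $1,\dots,N$ of the matrix by $\Delta_{i+j}$. All entries are bounded and $a_0=1$, so $H_N\to\pm\Delta^N\ne0$. ■

This separation also holds at large error. A fair coin is within $\ln2$ per step of every binary process, and the next theorem shows that TRBMs may do essentially no better.

**Theorem 6:** *For every $\delta>0$ there is an RTRBM $Q$ with one visible and three hidden nodes such that $\liminf_TKL_T(Q\|P)/T\ge\ln2-\delta$ for every TRBM $P$ of any size.*

**Proof:** We use the standard symbolic coding of a chaotic map to store a sequence in the initial bias.

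*Step 1:* Put $y_t=40(h_1^{(t-1)}-h_2^{(t-1)})-20$. Give the hidden nodes the inputs $y_t+10$, $y_t-10$ and $\beta(y_t+2v^{(t)})$, and set $c=-\beta$. The initial bias allows any value of $y_0$. Then $y_{t+1}=\varphi(y_t)$, where

$$\varphi(y)=40\left(\sigma(y+10)-\sigma(y-10)\right)-20 .$$

This function is even, with $\varphi(8)>12$ and $\varphi(12)<-12$. So it maps each of $I_0=[-12,-8]$ and $I_1=[8,12]$ onto a set containing both. By compactness, every binary sequence $a$ has a starting point with $y_t\in I_{a_t}$ for all $t$. Let $Q^a$ be the process given by the least such point.

Its frames are independent. The odds of $v^{(t)}=1$ are $e^{-\beta}(1+e^{\beta(y_t+2)})/(1+e^{\beta y_t})$. Hence $v^{(t)}\ne a_t$ with probability at most $\gamma=2e^{-\beta}$. Take $\beta$ large enough that $\gamma<1/2$.

*Step 2:* For $w\in\{0,1\}^T$, let $\bar R_S(w)$ be the supremum of $R(w)$ over hidden Markov processes with $S$ states. Round all entries of the $\alpha_v$ and $M_v$ up to multiples of $1/T$. There are at most $(T+1)^{2S^2+2S}$ results, and each has total mass at most $(1+2S/T)^T$. Hence

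$$\sum_w\bar R_S(w)\le e^{2S}(T+1)^{2S^2+2S}.$$

Choose $a$ uniformly at random. Since $Q^a(w)\le\prod_t\gamma^{|w_t-a_t|}$, we have $\mathbb E_aQ^a(w)\le2^{-T}e^{\gamma T}$. By Markov's inequality and the Borel-Cantelli lemma, almost every $a$ satisfies, for every $S$,

$$\sum_wQ^a(w)\bar R_S(w)\le2^{-T}e^{\gamma T+o(T)}.$$

Fix such an $a$. The entropy of $Q^a$ over $T$ steps is at most $T\,\mathrm{Ent}(\gamma)$, where $\mathrm{Ent}$ is the binary entropy function. Jensen's inequality now gives

$$KL_T(Q^a\|P)\ge T\left(\ln2-\gamma-\mathrm{Ent}(\gamma)\right)-o(T)$$

for every hidden Markov process $P$. A large $\beta$ completes the proof. ■

## 5. Conclusion

The TRBM and the RTRBM are not equivalent. Removing the randomness from the state of a typical TRBM costs at least $2^m-1$ real variables. No choice of standard activation functions, depth or weights avoids this cost. A typical RTRBM, in turn, lies outside the class of hidden Markov processes, which is exactly what TRBMs of fixed size approximate.

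These results concern arbitrarily high accuracy or long horizons, and Theorem 6 relies on an initial bias of unlimited precision. If a loss of $\epsilon$ per step is acceptable, a window of $O(m/\epsilon)$ past frames contains enough information to predict a TRBM (Sharan et al., 2018), although the network that reads the window may be large. We have not shown that RTRBMs need exponential size at a loss per step independent of $m$.

The number $2^m-1$ is exact for tame machines, but for the RTRBM itself it is only a lower bound. We do not know whether every TRBM is approximated by RTRBMs of some fixed size.

## Appendix A.

The main notation of Section 3 is collected here.

| Symbol | Meaning |
|---|---|
| $M_v$ | transition matrix of the frame $v$ |
| $\Psi(\pi)$ | distribution of the next $L$ frames, given the state distribution $\pi$ |
| $E$, $K$ | images under $\Psi$ of $\mathbb R^S$ and of the simplex |
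| $A_u$, $f_u$ | linear and normalized updates of a prediction by the word $u$ |
| $\Lambda$ | set of predictions after long pasts |
| $d(R)$ | dimension of the smallest algebraic set containing $\Lambda$ |
| $\mathcal I_\ell$ | homogeneous polynomials of degree $\ell$ vanishing on $\Lambda$ |
| $D_j$ | diagonal matrix recording the value of hidden node $j$ |

## Appendix B.

**Proof of Lemma 2:** The argument follows the pattern of the theorem that local quantum gates and an entangling gate are universal (Brylinski and Brylinski, 2002). Let $\mathfrak g$ be the Lie algebra generated by the listed matrices.

Identify $\mathbb R^S$ with $(\mathbb R^2)^{\otimes m}$. For $A\subseteq\{1,\dots,m\}$, let $\mathfrak p_A$ be spanned by the tensor products that have a traceless matrix in each position of $A$ and the identity elsewhere. The space of all matrices is $\bigoplus_A\mathfrak p_A$. Put

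$$\mathfrak l=\mathfrak p_\emptyset\oplus\mathfrak p_{\{1\}}\oplus\dots\oplus\mathfrak p_{\{m\}}.$$

Under brackets with $\mathfrak l$, each $\mathfrak p_A$ is irreducible, since its complexification is an outer tensor product of adjoint representations of $\mathfrak{sl}_2$. No two are isomorphic, because $\mathfrak p_{\{j\}}$ acts nontrivially on $\mathfrak p_A$ exactly when $j\in A$. So any Lie algebra containing $\mathfrak l$ is a sum of some of the $\mathfrak p_A$.

*Step 1:* Write $\omega_j=W_{1j}>0$. For the parameters (7), $M=Z^{-1}J^{\otimes m}$, where $Z$ is diagonal and

$$J=\begin{pmatrix}1&1\\1&e\end{pmatrix},\qquad Z(h)=2^{n-1}\Big(\prod_j(1+e^{h_j})+\prod_j(1+e^{h_j+\omega_j})\Big).$$

Thus $M$ is invertible. Since $Z$ commutes with $D_j$, the matrix $M^{-1}D_jM$ acts only in position $j$, where it equals

$$J^{-1}\begin{pmatrix}0&0\\0&1\end{pmatrix}J=\frac1{e-1}\begin{pmatrix}-1&-e\\1&e\end{pmatrix}.$$

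Both off-diagonal entries are nonzero. Bracketing once and twice with $D_j$ therefore gives two matrices that span the off-diagonal matrix units in position $j$. So $I$, the $D_j$ and the $M^{-1}D_jM$ generate $\mathfrak l$.

Conjugating by $M$, we see that $I$, the $MD_jM^{-1}$ and the $D_j$ generate $M\mathfrak lM^{-1}=Z^{-1}\mathfrak lZ$. Hence $\mathfrak g$ contains both $\mathfrak l$ and $Z^{-1}\mathfrak lZ$. If $m=1$ we are done.

*Step 2:* Let $N=\begin{pmatrix}0&1\\0&0\end{pmatrix}$. Then $\mathfrak g$ contains $Z^{-1}(N\otimes I)Z=N\otimes\operatorname{diag}(\zeta)$, where

$$\zeta(h_2,\dots,h_m)=\frac{Z(1,h_2,\dots,h_m)}{Z(0,h_2,\dots,h_m)}=\frac{1+e+(1+e^{1+\omega_1})y}{2+(1+e^{\omega_1})y},\qquad y=\prod_{j\ge2}\frac{1+e^{h_j+\omega_j}}{1+e^{h_j}}.$$

For $\omega>0$ we have

$$2(1+e^{1+\omega})-(1+e)(1+e^\omega)=(e-1)(e^\omega-1)>0.$$

This shows that $\zeta$ is strictly increasing in $y$, and that $y$ is strictly increasing in each $h_j$. So $\sum_h(-1)^{h_j}\zeta(h)\ne0$ for every $j\ge2$. Equivalently, $N\otimes\operatorname{diag}(\zeta)$ has a nonzero component in $\mathfrak p_{\{1,j\}}$. It follows that $\mathfrak p_{\{1,j\}}\subseteq\mathfrak g$. The same argument applies to every pair of positions.

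*Step 3:* If $i\in A$ and $j\notin A$, the brackets of $\mathfrak p_A$ with $\mathfrak p_{\{i,j\}}$ span $\mathfrak p_{A\cup\{j\}}$, because $[\mathfrak{sl}_2,\mathfrak{sl}_2]=\mathfrak{sl}_2$. By induction on $|A|$, the algebra $\mathfrak g$ contains every $\mathfrak p_A$. ■
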